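# Uniqueness in Bijective-Contrastive Estimation by Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim et al. (2020) showed that the minimizers of the binary bijective-contrastive estimation (BCE) loss are exactly the energies that represent the data density up to a normalizing constant. We give a simpler proof. We bound one logarithm by its tangent line and observe that the linear terms contributed by a bijection and by its inverse cancel. The argument works directly on the loss, and introduces no labels, optimal classifier, divergence or partition function. It proves the full theorem: the data density may vanish, the model need not be normalizable, and the bijections need neither preserve volume nor have a symmetric law.

## 1. Introduction

An energy-based model specifies a density only up to a constant, and this constant is usually too expensive to compute. Several training criteria avoid it, among them score matching (Hyvärinen, 2005), noise-contrastive estimation (NCE, Gutmann and Hyvärinen, 2010) and conditional NCE (Ceylan and Gutmann, 2018). Each needs a theorem saying that its minimizer is the data density.

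For *bijective-contrastive estimation*, which compares the data with their image under a random bijection, this is the main theorem of Lim et al. (2020). Their proof goes through an auxiliary model with a hidden class label. It rewrites the loss as an expected Kullback–Leibler (KL) divergence between two posteriors, and then translates equality of the posteriors back into a statement about densities.

We show that this passage to classification and back can be omitted. The loss contains one term for a bijection and one for its inverse. After linearizing each term at the model, the two linear parts integrate to zero together. The data density is therefore a minimizer, and the equality case says directly that any other minimizer has the same density ratios.

## 2. Uniqueness by Cancellation

### 2.1. Cancel a Shift against Its Inverse

We first illustrate the idea with a positive data density $p$, a positive unnormalized model $q$, and the shift $x\mapsto x+\epsilon$. The loss is the integral over $x$ of $p(x)\log(1+q(y)/q(x))$, summed over the two choices $y=x\pm\epsilon$.

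A strictly concave function lies below its tangents, so for $a,b\ge 0$,

$$
\log(1+a)\le\log(1+b)+\frac{a-b}{1+b},\qquad\text{with equality only if } a=b. \tag{1}
$$

Take $a=p(y)/p(x)$ and $b=q(y)/q(x)$, and multiply by $p(x)$. The two logarithms become the integrands of the losses of $p$ and of $q$. The linear term becomes

$$
\frac{q(x)p(y)-p(x)q(y)}{q(x)+q(y)},
$$

which changes sign when $x$ and $y$ are exchanged. Its integrals along $y=x+\epsilon$ and $y=x-\epsilon$ therefore cancel, and the loss of $p$ is at most that of $q$. For a general bijection, the Jacobian in the loss is exactly the factor that preserves this cancellation.

### 2.2. The Uniqueness Theorem

Let $p:\mathbb R^d\to[0,\infty)$ be the data density, and let $t$ be a random bijection of $\mathbb R^d$ with law $\nu$. Throughout, $s$ stands for either $t$ or $t^{-1}$, and $|J_s|\in(0,\infty)$ is its absolute Jacobian determinant. We assume only the regularity implicit in the definition of BCE: $s(x)$ and $|J_s(x)|$ are jointly measurable in $(t,x)$, and the change-of-variable rules

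$$
\int h(s(x))\,|J_s(x)|\,dx=\int h(x)\,dx,\qquad |J_{s^{-1}}(s(x))|\,|J_s(x)|=1\ \text{ a.e.} \tag{2}
$$

hold, the first for every integrable $h$.¹ For a function $u$, write

$$
u_s(x):=u(s(x))\,|J_s(x)|.
$$

Let $\mathcal F$ be the set of measurable energies $f:\mathbb R^d\to(-\infty,+\infty]$. In terms of $q=e^{-f}$, the binary BCE loss is²

$$
\mathcal L_{\texttt{BCE-b}}(f)=L(q):=\mathop{\mathbb E}_{t}\sum_{s=t,\,t^{-1}}\int p\,\log\Big(1+\frac{q_s}{q}\Big)\,dx. \tag{3}
$$

The integrand is $0$ where $p=0$, and $+\infty$ where $p>0$ and $q=0$. The loss is unchanged if $q$ is multiplied by a positive constant or, by (2), modified on a null set.

**Theorem 1 (Uniqueness of the BCE minimizer; Lim et al., 2020)** *Suppose that for every $x\in\operatorname{supp}(p)$ and every set $M$ with $\nu(M)=1$, the set $\{t^{-1}(x):t\in M\}$ contains Lebesgue-almost every point of $\mathbb R^d$. Then, for $f^*\in\mathcal F$,*

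$$
e^{-f^*}=c\,p\ \text{ a.e. for some } c>0
\iff
\mathcal L_{\texttt{BCE-b}}(f^*)\le\mathcal L_{\texttt{BCE-b}}(f)\quad\forall f\in\mathcal F.
$$

**Corollary 2 (Random shifts; Lim et al., 2020)** *The equivalence holds for $t(x)=x+\epsilon$ whenever $\epsilon$ has an everywhere positive density.*

Appendix A contains the complete proofs. Besides (1) and (2), they use only Fubini's theorem.

¹ This covers all $C^1$ diffeomorphisms. A Jacobian that is zero, infinite or undefined on a null set can be reset to $1$ there.

² This is Equation (3) of Lim et al. (2020), averaged over $t$. Their Equation (4) carries an extra minus sign. We read it as a misprint, since their proof treats the objective as a cross entropy.

### 2.3. Variants of the statement

The theorem does not depend on the conventions we chose for infinite energies.

*Finite energies.* It remains true if $\mathcal F$ contains only real-valued functions. Let $\gamma$ be a Gaussian density and $q=p+\delta\gamma$ with $\delta>0$. Where $p>0$ we have $q_s/q\le p_s/p+\delta\gamma_s/p$. Since $\log(1+\cdot)$ is increasing and $1$-Lipschitz on $[0,\infty)$, this gives $L(q)\le L(p)+2\delta$. The infimum over real-valued energies is thus $L(p)$. So a real-valued energy is a minimizer in the smaller class exactly when it is one in the larger class.

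*The ratio $0/0$.* Suppose $q$ is not almost everywhere zero, but vanishes on a set of positive data probability. By the hypothesis of Theorem 1, $q(t^{-1}(x))>0$ with positive probability for each $x\in\operatorname{supp}(p)$. Hence $L(q)=\infty$, whatever nonnegative value is assigned to $0/0$. Our choice for this ratio serves only to exclude the empty model $q=0$.

### 2.4. Relation to earlier proofs

The closest work is the proof of Lim et al. (2020), the only earlier proof of Theorem 1 that we know. It proceeds as follows.

1. Construct a joint law for a label, a bijection and an observation.
2. Define model likelihoods using the partition function, and compute two posteriors.
3. Identify the loss with their expected KL divergence, up to an entropy, and invoke the equality case of Gibbs' inequality.
4. Solve the equality of posteriors for a density ratio.
5. Transfer an almost-sure statement from the conditional law of $t$ given the observation to $\nu$.
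6. Fix one data point and apply the hypothesis.

We keep the last step, which is theirs, and replace the first five by one tangent inequality and one substitution. Two technical points disappear as a result. The partition function in step 2 can be infinite for $f\in\mathcal F$. Step 5 is justified there by equality of supports, although it needs absolute continuity. Both points can be repaired, but neither arises here, because we never normalize $q$ and we integrate only against a product measure.

Proofs for related losses also pass through an intermediate problem. Goodfellow et al. (2014) optimize a two-term cross entropy pointwise to find the best classifier. Applied to BCE, this would shorten the list above, but one would still have to rewrite the loss in terms of a classifier, solve that optimization with its boundary cases, and convert the solution back to a ratio. Ceylan and Gutmann (2018) analyze the first- and second-order terms of a functional Taylor expansion. Gutmann and Hirayama (2011), who already contrast data with orthogonal affine images of the data, use Bregman divergences, as do Ryu et al. (2025) and Yu et al. (2026). In our proof, inequality (1) applies to the integrand of (3) as written, and its equality case is already the desired identity of ratios.

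## 3. Scope of the simplification

Our contribution is the direct route. The theorem is due to Lim et al. (2020), and the ingredients are classical. Inequality (1) is $\log v\le v-1$ at $v=(1+a)/(1+b)$, the same elementary fact that underlies Gibbs' inequality. Tangents to concave functions of a probability ratio generate the pair scoring rules of Dawid et al. (2012, Example 4.1) on discrete spaces. Our linear term is the net probability flow under the acceptance rule of Barker (1965), which Olmin et al. (2024) connect to the gradient of conditional NCE. Zeng et al. (2026) use antisymmetry under exchange of two points to derive a squared loss, for positive densities and symmetric comparison weights. The proof relies on no result from these papers.

## 4. Conclusion

The uniqueness theorem for BCE follows from the concavity of the logarithm and the presence of both $t$ and $t^{-1}$ in the loss. These two facts make the data density a minimizer for every law of bijections. The hypothesis on that law is used once, at a single data point, to exclude other minimizers.

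## Appendix A. Proofs

**Proof of Theorem 1** Since $\log(1+a)\le a$ and $\int p_s=1$, we have $L(cp)=L(p)\le 2$ for every $c>0$. It therefore suffices to take $q$ with $L(q)<\infty$ and show that $L(p)\le L(q)$, with equality only if $q=cp$ a.e. for some $c>0$. Such a $q$ is positive almost everywhere on $\{p>0\}$.

**Step 1 (Inequality)** Apply (1) with $a=p_s/p$ and $b=q_s/q$, and multiply by $p$. For almost every $x$,

$$
p\log\Big(1+\frac{p_s}{p}\Big)\le p\log\Big(1+\frac{q_s}{q}\Big)+D_s,
\qquad
D_s:=\frac{q\,p_s-p\,q_s}{q+q_s}, \tag{4}
$$

where $D_s:=0$ if $q+q_s=0$. This also holds where $p=0$, since there it reads $0\le D_s$. As $|D_s|\le p+p_s$, all three terms are integrable in $(x,t)$.

By (2), replacing $(x,s)$ with $(s(x),s^{-1})$ turns $(p,p_s,q,q_s)$ into $(p_s,p,q_s,q)/|J_s(x)|$ for almost every $x$. Hence

$$
D_{s^{-1}}(s(x))\,|J_s(x)|=-D_s(x)\ \text{ a.e.},
\qquad\text{and so}\qquad
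\int D_t\,dx+\int D_{t^{-1}}\,dx=0.
$$

Summing (4) over $s=t,t^{-1}$ and integrating in $(x,t)$ gives $L(p)\le L(q)$.

**Step 2 (Equality)** If $L(p)=L(q)$, then (4) with $s=t^{-1}$ is an equality for almost every $(x,t)$. By Fubini's theorem, we can fix $x_0\in\operatorname{supp}(p)$, with $p(x_0)>0$ and $q(x_0)>0$, at which equality holds for all $t$ in a set $M$ with $\nu(M)=1$. Equality in (1) forces $a=b$. Cancelling the Jacobian, we obtain

$$
q(t^{-1}(x_0))=\frac{q(x_0)}{p(x_0)}\,p(t^{-1}(x_0))\qquad\text{for all } t\in M.
$$

By hypothesis, the points $t^{-1}(x_0)$ with $t\in M$ cover almost all of $\mathbb R^d$. Thus $q=cp$ a.e., with $c=q(x_0)/p(x_0)>0$. ■

**Proof of Corollary 2** Identify $t$ with $\epsilon$. Because $\epsilon$ has a positive density, any set $M$ of probability one has a Lebesgue-null complement. The same is then true of $\{t^{-1}(x):t\in M\}=x-M$ for every $x$, so Theorem 1 applies. ■
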